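# A short proof of strong convergence for the general viscosity proximal gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Duan and Song on the strong convergence of the viscosity proximal gradient method in a real Hilbert space. The objective is the sum of a convex function with $L$-Lipschitz gradient and a proper lower semicontinuous convex function, and it is assumed to have a minimizer. Writing each iterate as a convex combination of three points gives one scalar recursion, from which convergence follows directly. The proof needs no a priori bound on the iterates, no averaged mappings, no proximal identity, no demiclosedness principle and no subsequence lemma of Maingé or He–Yang type. It covers pointwise convergent contractions whose constants satisfy $\limsup\rho_n<1$, with weights $\alpha_n\in(0,1)$ and step sizes $\lambda_n\in(0,2/L)$ such that $\sum\alpha_n=\infty$ and $\alpha_n=o(\lambda_n(2-\lambda_nL))$.

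**MSC:** 47H09; 47J20; 47J25; 90C25

**Keywords:** viscosity approximation; proximal operator; penalty method; variational inequality problem

## 1 Introduction

Many models of sparse recovery and imaging minimize a smooth data term plus a nonsmooth regularizer. Let $H$ be a real Hilbert space, and write $\Gamma_0(H)$ for the set of proper lower semicontinuous convex functions on $H$. These models have the form

$$\min_{x\in H} f(x)+g(x). \tag{1.1}$$

Throughout, $f,g\in\Gamma_0(H)$, the function $f$ is differentiable on $H$ with $L$-Lipschitz gradient ($L>0$), and the solution set $S$ of (1.1) is nonempty.

**Definition 1.1** (see [1]) For $\lambda>0$ and $x\in H$, set

$$\operatorname{prox}_{\lambda g}(x)=\arg\min_{v\in H}\Big\{g(v)+\frac1{2\lambda}\|v-x\|^2\Big\},\qquad V_\lambda x=\operatorname{prox}_{\lambda g}\big(x-\lambda\nabla f(x)\big).$$

The iteration $x_{n+1}=V_{\lambda_n}x_n$ converges weakly when the step sizes stay in a compact subset of $(0,2/L)$; see Combettes and Wajs [2]. To obtain convergence in norm, Duan and Song [3] used Moudafi's viscosity method [4] with a sequence of contractions $h_n$:

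$$x_{n+1}=\alpha_nh_n(x_n)+(1-\alpha_n)V_{\lambda_n}x_n. \tag{1.2}$$

Their proof first bounds the iterates. It then derives two recursions, one of them from the averagedness of $V_{\lambda_n}$, in order to apply a subsequence lemma of He and Yang [5]. The proximal identity and the demiclosedness principle are used to verify the hypothesis of that lemma.

Sequences of contractions were also studied, for general families of mappings, by Aoyama and Kimura [6], Aoyama and Kohsaka [7], and Aoyama and Toyoda [8]. In particular, [8, Theorem 4.6] requires the contractions to converge at only one point. To apply it to (1.2), one must check that $\{V_{\lambda_n}\}$ is a strongly nonexpansive sequence and relate it to a single fixed mapping. Its proof compares the iterates with a Halpern orbit, following Suzuki [9], and treats that orbit by a boundedness argument and Maingé's lemma [10].

Recently, Colao and Foglia [11, Theorem 3.4] treated the case $g=0$, $h_n\equiv u$, with $\lambda_n\to0$, $\alpha_n/\lambda_n\to0$ and $\sum\alpha_n=\infty$. Their argument is the closest to ours. It uses a decrease term with the factor $\lambda_n(2-\lambda_nL)$, divides it by $\alpha_n$, and identifies weak limits by lower semicontinuity. It also needs a bound on the iterates, an estimate over blocks of indices, and two cases based on Maingé's lemma.

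In this paper, we write the right-hand side of (1.2) as a convex combination of three points and keep one negative term in the identity for its squared norm. Together with the decrease produced by $V_{\lambda_n}$, this term forms a penalty function for the problem of projecting onto $S$. The lower limit of the penalty function can be estimated along *every* sequence in $H$, so nothing has to be proved about the iterates beforehand. We have not found this argument in the literature. It gives the whole of [3, Theorem 3.1], under weaker conditions on the parameters.

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence, and we put

$$F=f+g-\min_H(f+g).$$

Thus $F\ge0$, and $S=\{F=0\}$ is closed and convex. Besides Banach's contraction principle, we use the following textbook facts (see [12]).

1. Bounded sequences in $H$ have weakly convergent subsequences, and functions in $\Gamma_0(H)$ are weakly lower semicontinuous.
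2. The metric projection $P_S$ is nonexpansive. Moreover, $p=P_Su$ if and only if $p\in S$ and $\langle u-p,z-p\rangle\le0$ for all $z\in S$.
3. For finitely many weights $\mu_i\ge0$ with sum $1$, expanding the squares gives

$$\Big\|\sum_i\mu_iv_i\Big\|^2=\sum_i\mu_i\|v_i\|^2-\sum_{i<j}\mu_i\mu_j\|v_i-v_j\|^2. \tag{2.1}$$

Integrating $\nabla f$ along a segment gives $f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\frac L2\|w-v\|^2$, and convexity gives $f(z)\ge f(v)+\langle\nabla f(v),z-v\rangle$. Hence

$$f(w)-f(z)\le\langle\nabla f(v),w-z\rangle+\frac L2\|w-v\|^2,\qquad\forall v,w,z\in H. \tag{2.2}$$

If $\phi:H\to\mathbb R$ is convex and differentiable, then $v$ minimizes $\phi+g$ if and only if $g(v)\le g(z)+\langle\nabla\phi(v),z-v\rangle$ for all $z$. Sufficiency follows from the convexity of $\phi$. For necessity, compare $v$ with $v+t(z-v)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. Taking $\phi=f$ and $\phi=\frac1{2\lambda}\|\cdot-x+\lambda\nabla f(x)\|^2$, we get

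$$p\in S\iff g(p)\le g(z)+\langle\nabla f(p),z-p\rangle\quad\forall z\in H, \tag{2.3}$$

$$y=V_\lambda x\iff g(y)\le g(z)+\Big\langle\nabla f(x)+\frac{y-x}{\lambda},z-y\Big\rangle\quad\forall z\in H. \tag{2.4}$$

The two conditions coincide when $x=y=p$. Therefore the fixed point set $\operatorname{Fix}(V_\lambda)$ equals $S$ for every $\lambda>0$.

The first lemma combines two known estimates: the basic proximal gradient inequality (cf. [13, Lemma 2.3]) and a three-point inequality usually derived from the Baillon–Haddad theorem (see [12]). We obtain both from (2.2).

**Lemma 2.1** *Let $0<\lambda<2/L$, $p\in S$, $x\in H$ and $y=V_\lambda x$. Then*

$$\|y-p\|^2\le\|x-p\|^2-\lambda(2-\lambda L)F(y).$$

*Proof* Put $r=\|x-y\|$ and $Q=g(y)-g(p)+\langle\nabla f(x),y-p\rangle$. By (2.4) with $z=p$, the number $Q$ is finite and

$$2\lambda Q+r^2\le2\langle x-y,y-p\rangle+r^2=\|x-p\|^2-\|y-p\|^2. \tag{2.5}$$

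By (2.2) with $(v,w,z)=(x,y,p)$,

$$F(y)\le Q+\frac L2r^2. \tag{2.6}$$

Let $d=(x-y)/2$. Add the instances $(v,w,z)=(x,y+d,p+d)$ and $(p,p+d,y+d)$ of (2.2), and then use (2.3) with $z=y$. This gives

$$0\le\langle\nabla f(x)-\nabla f(p),y-p\rangle+\frac L4r^2\le Q+\frac L4r^2. \tag{2.7}$$

Let $\theta=1-\lambda L/2\in(0,1)$. Multiplying (2.6) by $2\lambda\theta$ and (2.7) by $2\lambda(1-\theta)$, and adding, we find

$$\lambda(2-\lambda L)F(y)\le2\lambda Q+(1-\theta^2)r^2.$$

The claim now follows from (2.5). $\square$

The second lemma is the classical convergence argument for the penalty method.

**Lemma 2.2** *Let $u_n\to u$ in $H$ and $0<t_n\to\infty$. Then every sequence $\{y_n\}$ in $H$ satisfies*

$$\liminf_{n\to\infty}\big(\|u_n-y_n\|^2+t_nF(y_n)\big)\ge\|u-P_Su\|^2.$$

*Proof* We may assume that the lower limit $\ell$ is finite. Along a subsequence that realizes it, $\{y_n\}$ is bounded and $F(y_n)\to0$. Along a further subsequence, $y_n\rightharpoonup y$. Weak lower semicontinuity gives $F(y)=0$ and $\|u-y\|^2\le\ell$. Thus $y\in S$, and $\|u-P_Su\|^2\le\ell$. $\square$

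## 3 Main results

For a contraction $h$ of $H$, consider the variational inequality problem of finding $x^*\in S=\operatorname{Fix}(V_\lambda)$ such that

$$\langle(I-h)x^*,z-x^*\rangle\ge0,\qquad\forall z\in S. \tag{3.1}$$

**Theorem 3.1** *Let $f,g\in\Gamma_0(H)$, let $f$ be differentiable on $H$ with $L$-Lipschitz gradient, and let $S\ne\emptyset$. Let $h_n:H\to H$ be $\rho_n$-contractions with $\limsup_{n\to\infty}\rho_n<1$ that converge pointwise to a mapping $h$. Suppose that $\alpha_n\in(0,1)$ and $\lambda_n\in(0,2/L)$ satisfy*

(i) $\alpha_n/c_n\to0$, *where* $c_n=\lambda_n(2-\lambda_nL)$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$.

*Then* (3.1) *has a unique solution $x^*\in S$, and for every $x_0\in H$ the sequence* (1.2) *converges strongly to $x^*$.*

*Proof* Fix $\rho$ with $\limsup\rho_n<\rho<1$. After discarding finitely many indices, all $h_n$ are $\rho$-contractions, and hence so are $h$ and $P_Sh$. Problem (3.1) says that $x^*=P_Sh(x^*)$, so it has a unique solution by Banach's principle. Also, $\alpha_n\to0$ by (i), since $c_n\le1/L$.

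*Step 1. Write $x_{n+1}$ as a convex combination of three points.*

Put $\gamma_n=(1-\rho)\alpha_n$, $y_n=V_{\lambda_n}x_n$ and

$$u_n=x^*+\frac{h_n(x^*)-x^*}{1-\rho},\qquad w_n=x^*+\frac{h_n(x_n)-h_n(x^*)}{\rho}.$$

Then $h_n(x_n)=(1-\rho)u_n+\rho w_n$, and therefore

$$x_{n+1}=\gamma_nu_n+\rho\alpha_nw_n+(1-\alpha_n)y_n. \tag{3.2}$$

Here $\|w_n-x^*\|\le\|x_n-x^*\|$ and $u_n\to u:=x^*+(h(x^*)-x^*)/(1-\rho)$. Since $u-x^*$ is a positive multiple of $h(x^*)-x^*$, (3.1) gives $P_Su=x^*$.

*Step 2. Derive a recursion for $s_n=\|x_n-x^*\|^2$.*

Subtract $x^*$ from each point in (3.2) and apply (2.1). Of the negative terms, keep only the one containing $u_n-y_n$. Using Lemma 2.1 to estimate $\|y_n-x^*\|^2$, we obtain

$$\begin{aligned}
s_{n+1}&\le\gamma_n\|u_n-x^*\|^2+\rho\alpha_ns_n+(1-\alpha_n)\big(s_n-c_nF(y_n)\big)-\gamma_n(1-\alpha_n)\|u_n-y_n\|^2\\
&=(1-\gamma_n)s_n+\gamma_n\delta_n,
\end{aligned} \tag{3.3}$$

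where

$$\delta_n=\|u_n-x^*\|^2-(1-\alpha_n)\Big(\|u_n-y_n\|^2+\frac{c_n}{\gamma_n}F(y_n)\Big).$$

*Step 3. Pass to the limit.*

By (i), $c_n/\gamma_n\to\infty$. Since $\alpha_n\to0$, Lemma 2.2 yields

$$\limsup_{n\to\infty}\delta_n\le\|u-x^*\|^2-\|u-P_Su\|^2=0.$$

Given $\varepsilon>0$, choose $N$ such that $\delta_n\le\varepsilon$ for $n\ge N$. For these $n$, (3.3) gives $s_{n+1}-\varepsilon\le(1-\gamma_n)(s_n-\varepsilon)$, and so

$$s_{n+1}\le\varepsilon+s_N\prod_{k=N}^n(1-\gamma_k).$$

The product tends to $0$ by (ii). As $\varepsilon$ is arbitrary, $s_n\to0$. $\square$

**Corollary 3.2** (Duan and Song [3, Theorem 3.1]) *Let $f$, $g$ and $S$ be as in Theorem* 3.1. *Let $h_n:H\to H$ be $\rho_n$-contractions with $\limsup\rho_n<1$ that converge to $h$ uniformly on bounded sets. Let $\lambda_n\in(0,2/L)$ and $\alpha_n\in(0,\frac{2+\lambda_nL}{4})$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\frac2L.$$

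*Then, for every $x_0\in H$, the sequence* (1.2) *converges strongly to a solution of* (1.1), *namely the unique solution of* (3.1).

*Proof* We have $\alpha_n<1$, $h_n\to h$ pointwise, and $\liminf c_n\ge(\liminf\lambda_n)(2-L\limsup\lambda_n)>0$. Hence Theorem 3.1 applies. $\square$

**Remark 3.3** The end of Step 3 is the usual proof of a standard recursion lemma (see Xu [14]). Moving a decrease term, divided by $\alpha_n$, into the error of such a recursion is also a known device. Besides [11], we recall it from work of Y. Yao and coauthors on self-adaptive methods for split problems.

The simplification here comes from the decomposition (3.2) and the retained term $\|u_n-y_n\|^2$. This term is coercive, which removes the need to bound the iterates. The penalty $F$ is the same function for every $n$, which removes the need to compare the mappings $V_{\lambda_n}$ with one another.

## 4 Numerical result

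The following example, computed exactly, shows the role of condition (i).

**Example 1** Let $H=\mathbb R$, $f(x)=x^2/2$, $g=0$ and $h_n\equiv1$, so that $L=1$ and $S=\{0\}$. With $\alpha_n=1/(n+2)$ and $x_0=1/2$, the iteration (1.2) reads

$$(n+2)x_{n+1}=1+(n+1)(1-\lambda_n)x_n.$$

| $\lambda_n$ | $\lim\alpha_n/c_n$ | Iterates |
|---|---|---|
| $1$ | $0$ | $x_n=1/(n+1)$ for $n\ge1$ |
| $(n+1)^{-1/2}$ or $2-(n+1)^{-1/2}$ | $0$ | $x_n\to0$, by Theorem 3.1 |
| $(n+1)^{-1}$ | $1/2$ | $x_n=1/2$ for all $n$ |

The first and third rows follow by substitution. The step sizes in the second row are allowed by Theorem 3.1 but not by Corollary 3.2. The third row shows that condition (i) cannot be replaced by $\alpha_n\to0$ together with boundedness of $\alpha_n/c_n$.
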